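\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{ass}{AS}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\ex}{\mathrm{ex}}

\title{Distribution-Free Control Functions for Fixed Effects\\
Binary Response Models with Discrete Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study a panel binary response model with endogenous regressors and
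unrestricted individual effects in both equations of the triangular system. The
error distributions and the control function are unknown. Two periods and
discrete instruments identify the coefficients up to scale, under a range
condition that bounded regressors can meet. The average structural function is
point identified if and only if the first-stage shock moves the latent index over
the whole real line and the index changes induced by the exogenous variables do
not lie on a lattice. In the lattice case we find the identified set, and show
that a weak tail restriction on the control function reduces it to a point, so
that one binary instrument suffices. With one more period the results extend to
state dependence.
\end{abstract}

\section{Introduction}

In short panels with a binary outcome and fixed effects, little is point
identified. With exogenous regressors, the coefficients are identified up to scale
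under support conditions \citep{manski,zhu}, and may fail to be identified without
them \citep{chamberlain}. The average structural function (ASF) and the average
partial effects (APEs) are in general only bounded, even in the logit model
\citep{ddl}. Regressors that are correlated with the idiosyncratic error make both
problems harder.

One response is to keep the assumptions weak and work with sets. \citet{bm} bound
counterfactual probabilities, and \citet{blm} give a general method for computing
identified sets. \citet{gw} and \citet{crz24,crz26} characterize identified sets in
models that allow endogenous covariates. Another response is to add structure.
\citet{lps} point identify partial effects when the individual effect depends on
the regressors through an index, but their regressors are not contemporaneously
endogenous. \citet{laage} and \citet{bms} allow both fixed effects and endogeneity,
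but need an outcome that is linear or invertible in the error. The two-step method
of \citet{fv} needs a long panel.

The control function approach \citep{bp,in} was brought to short binary and
fractional response panels by \citet{pw}. The paper closest to ours is
\citet{tiwari}, whose controls are the posterior means of the permanent and the
transitory first-stage errors. His Theorem 1 identifies the structural
coefficients, and he argues that the ASF is point identified even with discrete
instruments. Four restrictions underlie these results. The first-stage errors are
normal, with a correlated random effects mean. The structural individual effect is
independent of the instruments given the first-stage individual effect. The
controls enter linearly. Finally, the remaining error is independent of the
regressors and the controls. He leaves two problems open: removing the
distributional assumptions, and allowing a lagged outcome.

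In this paper we dispense with the four restrictions and answer the identification
part of both problems. We keep the additive first stage with serially independent
shocks. We assume that the current shock enters the structural error through an
unknown continuous function, and that the rest of that error is independent of the
shocks and conditionally stationary. Our contributions are as follows. First, two
periods identify the coefficients under a range condition, even if all exogenous
variables are discrete and all regressors are bounded (Theorem~\ref{th:coef}).
Secondly, we give a necessary and sufficient condition for point identification of
the ASF and the APEs (Theorem~\ref{th:asf}). Thirdly, one binary instrument is
enough if the control function is eventually convex or concave along half-lines
and a growth condition holds (Theorem~\ref{th:tail}). Finally, these results extend
to the dynamic model (Theorem~\ref{th:dyn}). We know of no earlier result that point
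identifies the ASF of a binary outcome in a short panel with unrestricted
individual effects, contemporaneous endogeneity and discrete instruments.

Several ideas in the proofs come from other settings. We recover the latent
controls by the deconvolution argument of \citet{kotlarski}, as developed by
\citet{schennach}, \citet{evdokimov} and \citet{ew}. The recovered shock then acts
like the special regressor of \citet{lewbel} and \citet{hl}, except that it is
unobserved, is the source of the endogeneity, and enters through an unknown
function. Offsetting a discrete change in an index by a continuous one is an idea
of \citet{vy}. \citet{df} and \citet{torgovitsky} obtain identification from
discrete instruments by iteration, and the use of a group with dense orbits is due
to the former. Both papers need a continuous outcome. \citet{ns} also allow discrete
instruments, with functional form restrictions that include a known link.
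\citet{ar} use a tail condition, in duration models, to remove an ambiguity similar
to the one we meet.

Section 2 sets out the model and the results for the static case. Section 3 treats
the dynamic case, and section 4 concludes. All proofs are in Appendix A.

\section{Model Specification and Identification of Structural Measures}

For $t=1,\ldots,T$, with $T\ge2$ fixed and the individual subscript omitted, let
\begin{align}
y_t&=1\{y_t^*=q_t'\varphi+\theta+\zeta_t>0\},\qquad q_t=(w_t',x_t')',\label{eq:y}\\
x_t&=\pi z_t+\alpha+\epsilon_t.\label{eq:x}
\end{align}
The $d_x$ regressors $x_t$ are endogenous. The $d_z$-vector $z_t$ stacks the $d_w$
exogenous regressors $w_t$, which may include period dummies, and the excluded
instruments. Partition $\varphi=(\varphi_w',\varphi_x')'$ and
$\pi=(\pi_w,\pi_{\ex})$ accordingly. Write $X=(x_1,\ldots,x_T)$,
$Z=(z_1,\ldots,z_T)$ and $\upsilon_t=\alpha+\epsilon_t$. The individual effects are
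$\theta$ and $\alpha$.

\begin{ass}\label{as:cf}
$\theta+\zeta_t=h(\epsilon_t)+u_t$ for an unknown continuous function $h$. For each
$t$, the vectors $\epsilon_1,\ldots,\epsilon_T$ and $(Z,\alpha,u_t)$ are mutually
independent.
\end{ass}

\begin{ass}\label{as:stat}
Given $(\alpha,Z)$, the variables $u_1,\ldots,u_T$ have the same marginal
distribution function, which is continuous and strictly increasing on $\R$.
\end{ass}

\begin{ass}\label{as:eps}
The $\epsilon_t$ have mean zero and a common connected support $\cE$. Either none
of their characteristic functions has a real zero, or
$\E\exp(c\|\epsilon_t\|)<\infty$ for some $c>0$ and all $t$.
\end{ass}

\begin{ass}\label{as:z}
The set $\cD=\bigcup_{s,t}\mathrm{Supp}(z_t-z_s)$ spans $\R^{d_z}$.
\end{ass}

The variable $u_t$ is the sum of $\theta$ and the part of $\zeta_t$ that
$\epsilon_t$ does not explain. AS~\ref{as:stat} is the stationarity condition of
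\citet{manski}, imposed only on this remainder. The joint distribution of
$(\theta,\alpha,Z)$ is otherwise unrestricted, and the individual effects need have
no moments. The $u_t$ may be serially dependent, and the shape of their distribution
may vary with $(\alpha,Z)$. AS~\ref{as:eps} allows bounded shocks. AS~\ref{as:z}
holds for a single binary instrument that changes over time for some individuals.

A \emph{structure} consists of $(\varphi,\pi,h)$ and a distribution of
$(Z,\alpha,(\epsilon_t,u_t)_{t\le T})$ that satisfy AS~\ref{as:cf}--\ref{as:z}. Two
structures are \emph{equivalent} if they give the same distribution of
$(y_1,\ldots,y_T,X,Z)$. An object is \emph{identified} if it is the same in all
structures equivalent to the true one. Unless we say otherwise, the further
conditions in our results are imposed on the true structure only. Multiplying
$(\varphi,h,u_t)$ by a positive constant changes neither the data nor the ASF,
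\[
G_t(\bar q)=\Pr(\bar q'\varphi+\theta+\zeta_t>0),\qquad \bar q\in\R^{d_w+d_x}.
\]
So $\varphi$ can be identified only up to a positive scale.

We first relate these assumptions to those of \citet{tiwari}. His controls are
$\hat\alpha=\E(\alpha|X,Z)$ and $\hat\epsilon_t=\upsilon_t-\hat\alpha$, and
conditions (i)--(iii) below hold in the model of his main text.

\begin{prop}\label{pr:nest}
Suppose that (i) $\alpha|Z\sim\N(\bar\pi\bar z,\Lambda_{\alpha\alpha})$, where
$\bar z$ is the time average of $z_t$, and the $\epsilon_t$ are i.i.d.\
$\N(0,\Sigma_{\epsilon\epsilon})$ and independent of $(\alpha,Z)$, both covariance
matrices being nonsingular; (ii) the distribution of $\theta+\zeta_t$ given
$(X,Z,\alpha)$ depends only on $(\alpha,\epsilon_t)$; and (iii)
$\eta_t=\theta+\zeta_t-\varphi_\alpha'\hat\alpha-\varphi_\epsilon'\hat\epsilon_t$ is
independent of $(\hat\alpha,\hat\epsilon_t)$ and has the same distribution for all
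$t$. Then
\[
\nu_t=\theta+\zeta_t-\varphi_\alpha'\alpha-\varphi_\epsilon'\epsilon_t
\]
is independent of $(X,Z,\alpha)$ and has the same distribution for all $t$. It is
normal, possibly degenerate, if $\eta_t$ is normal.
\end{prop}

Unless $\nu_t$ is degenerate, his probit model is therefore the special case of
AS~\ref{as:cf}--\ref{as:eps} with $h(e)=\varphi_\epsilon'e$,
$u_t=\varphi_\alpha'\alpha+\nu_t$, and normal errors throughout. His requirement that
$(z_t',\bar z')'$ have a nonsingular second moment matrix implies AS~\ref{as:z}.

\subsection{Identification of Structural Coefficients}

The values of $\alpha$ and $\epsilon_t$ cannot be recovered for any individual.
However, their joint distribution with the outcome can be, and this is all that a
control function argument needs.

\begin{lem}\label{lm:dec}
The matrix $\pi$ and, for each $t$, the distribution of
$(y_t,\alpha,\epsilon_t,Z)$ are identified.
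\end{lem}

To use the lemma, substitute (\ref{eq:x}) into (\ref{eq:y}). Define
\[
B=\begin{pmatrix}I_{d_w}&0\\ \pi_w&\pi_{\ex}\end{pmatrix},\qquad
\beta=B'\varphi,\qquad m(e)=\varphi_x'e+h(e),
\]
\[
k_t=\beta'(z_t-z_1),\qquad W_t=-(\beta'z_1+\varphi_x'\alpha+u_t).
\]
Here $m$ is the total effect of the first-stage shock on the latent index. Let
$H(\cdot|\alpha,Z)$ be the conditional distribution function of $W_t$, which does not
depend on $t$. Then
\begin{equation}\label{eq:red}
y_t^*=k_t+m(\epsilon_t)-W_t,\qquad
\Pr(y_t=1|\alpha,\epsilon_t,Z)=H(k_t+m(\epsilon_t)\,|\,\alpha,Z).
\end{equation}
The range $\cI=m(\cE)$ is an interval. We denote its length, which may be infinite,
by $|\cI|$.

Because $H$ is unknown, (\ref{eq:red}) reveals only how index values are ordered. In
particular, it reveals which change in the shock exactly offsets a given change in
$z_t$. The next lemma records this information. From now on, a tilde marks the
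objects of a structure equivalent to the true one.

\begin{lem}\label{lm:abel}
For any equivalent structure there is a continuous, strictly increasing
$\Psi:\cI\to\R$ such that $\tilde m=\Psi\circ m$ on $\cE$ and
\begin{equation}\label{eq:abel}
\Psi(r+\beta'd)=\Psi(r)+\tilde\beta'd
\end{equation}
whenever $d\in\cD$ and both $r$ and $r+\beta'd$ are interior points of $\cI$.
\end{lem}

The function $\Psi$ need not be linear. Even so, two index changes can be compared
by counting how many upward steps of the first are undone by a given number of
downward steps of the second. The steps can be interleaved, so a bounded range is
enough. We require that
\begin{equation}\label{eq:R}\tag{R}
\begin{gathered}
\text{$\cD$ contains a basis $d_1,\ldots,d_{d_z}$ of $\R^{d_z}$ such that}\\
|\beta'd_j|<|\cI|\ \text{ for all $j$,}\qquad
|\beta'd_j|+|\beta'd_l|<|\cI|\ \text{ for all $j\ne l$.}
\end{gathered}
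\end{equation}
This holds automatically if $m$ is unbounded.

\begin{theo}\label{th:coef}
Let AS~\ref{as:cf}--\ref{as:z} and \eqref{eq:R} hold. Then $\varphi$ is identified up
to a positive scale if and only if $\rank(\pi_{\ex})=d_x$.
\end{theo}

\begin{remark}
In the model of Proposition~\ref{pr:nest}, $m(e)=(\varphi_x+\varphi_\epsilon)'e$.
Hence $\cI=\R$, and \eqref{eq:R} holds, except when $\varphi_x+\varphi_\epsilon=0$. In
that case the shock has no net effect on the outcome. The random effects
restrictions of \citet{tiwari} cover this case, and Theorem~\ref{th:coef} does not.
Note also that his Theorem 1 places the rank condition on $(\pi,\bar\pi)$. Since
$x_t-\hat\alpha-\hat\epsilon_t=\pi z_t$, it is needed there too for the coefficients
on the current instruments alone.
\end{remark}

\subsection{Identification of the Average Structural Function and Average Partial
Effects}

The usual route to the ASF is a partial mean. It requires the support of the
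controls given $x_t$ to equal their unconditional support. With discrete
instruments this fails: given $x_t$, the sum $\alpha+\epsilon_t=x_t-\pi z_t$ is
discrete.\footnote{The same is true of $\hat\alpha+\hat\epsilon_t$. The proof of
Lemma 3 in \citet{tiwari} shows that $\hat\alpha$ and $\hat\epsilon_t$ each have full
support given $x_t$, but the pair does not. His conclusion about the ASF therefore
rests on the linear index in the controls.} We use instead the representation
\begin{equation}\label{eq:asf}
G_t(\bar q)=\E\,H(R_t(\bar q)\,|\,\alpha,Z),\qquad
R_t(\bar q)=k_t+m(\epsilon_t)+(\bar q-q_t)'\varphi,
\end{equation}
which follows from (\ref{eq:red}). If $m(e)=R_t(\bar q)$, then the integrand equals
$\Pr(y_1=1|\alpha,\epsilon_1=e,Z)$. Thus a counterfactual value of the regressors can
be matched with an actual value of the shock, among individuals with the same
$(\alpha,Z)$.

The match needs two things. The range of $m$ must be wide enough, and $m$ must be
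measured in the same units as $\varphi$. The second depends on
\[
\Gamma=\text{the smallest closed additive subgroup of $\R$ containing }
\{\beta'd:d\in\cD\}.
\]
If $\beta\neq0$, then either $\Gamma=\R$ or $\Gamma$ is a lattice $b\mathbb Z$ with
$b>0$. Let $\cP$ be the set of continuous functions $p:\R\to\R$ such that $r+p(r)$ is
strictly increasing and $p(r+\gamma)=p(r)$ for all $r\in\R$ and $\gamma\in\Gamma$.
Put
\[
G^p_t(\bar q)=\Pr\big(\bar q'\varphi+\theta+\zeta_t+p(m(\epsilon_t))-p(W_t)>0\big).
\]

\begin{theo}\label{th:asf}
Let AS~\ref{as:cf}--\ref{as:z} hold, with $\rank(\pi_{\ex})=d_x$ and $\varphi\ne0$.
\begin{enumerate}
\item[(a)] If $\cI=\R$, the identified set for the function $G_t$ is
$\{G^p_t:p\in\cP\}$. If in addition $\Gamma=b\mathbb Z$, every member satisfies
\begin{equation}\label{eq:width}
\Pr(\bar q'\varphi+\theta+\zeta_t>b)\le G_t^p(\bar q)\le
\Pr(\bar q'\varphi+\theta+\zeta_t>-b).
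\end{equation}
\item[(b)] The function $G_t$ is identified if and only if $\cI=\R$ and $\Gamma=\R$.
The same is true of the APE function $\bar q\mapsto G_t(\bar q+\Delta)-G_t(\bar q)$,
for any $\Delta$ with $\Delta'\varphi\neq0$.
\end{enumerate}
\end{theo}

\begin{remark}\label{rm:generic}
The condition $\Gamma=\R$ holds if $\beta'd$ fills an interval, however short. It also
holds for almost every $\varphi$ as soon as $d_w+d_x\ge2$, even if $Z$ is discrete. To
see this, choose $d_1,d_2\in\cD$ with $Bd_1$ and $Bd_2$ linearly independent. If
$\Gamma\ne\R$, then $\varphi'(n_1Bd_1+n_2Bd_2)=0$ for some integers
$(n_1,n_2)\neq(0,0)$. This confines $\varphi$ to countably many hyperplanes.

For example, take $T=2$, one endogenous regressor, a period dummy, and a $0$--$1$
instrument that changes for some individuals but not for all. Let
$\pi_{\ex}\varphi_x\ne0$ and $\cI=\R$. The ASF is identified exactly when
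$(\varphi_w+\pi_w\varphi_x)/(\pi_{\ex}\varphi_x)$ is irrational. If this ratio is a
reduced fraction with denominator $n$, then $b=|\pi_{\ex}\varphi_x|/n$. By
(\ref{eq:width}), the loss of identification is small when $n$ is large.
\end{remark}

One binary instrument with no other covariate always gives a lattice. The ASF is
then not identified, because a periodic function of $m$ can be added to $h$. A weak
shape restriction rules out such oscillations.

\begin{ass}\label{as:tail}
For every half-line $\{e_0+\ell e_*:\ell\ge0\}\subset\cE$, there is an $\ell_0$ such
that $\ell\mapsto h(e_0+\ell e_*)$ is convex on $[\ell_0,\infty)$ or concave on
$[\ell_0,\infty)$.
\end{ass}

AS~\ref{as:tail} does not restrict $h$ on any bounded set. It holds for all
polynomials, all convex or concave functions, and all univariate splines with
finitely many knots. Neither $\ell_0$ nor the sign of the curvature has to be known.

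\begin{theo}\label{th:tail}
Let AS~\ref{as:cf}--\ref{as:tail} hold, with $\rank(\pi_{\ex})=d_x$, $\varphi\neq0$ and
$\cI=\R$. Suppose that along some half-line in $\cE$,
\begin{equation}\label{eq:growth}
\limsup_{\ell\to\infty}\frac{|m(e_0+\ell e_*)|}{\log\ell}=\infty.
\end{equation}
Then, whatever $\Gamma$ is, the ASF and the APEs are identified among the structures
that satisfy AS~\ref{as:tail}. The conclusion can fail if $|m|$ grows exactly
logarithmically.
\end{theo}

In particular, let $\cE=\R^{d_x}$ and let $h$ be known to be linear, with
$\varphi_x+\varphi_\epsilon\neq0$. Then two periods and binary instruments identify the
ASF. This is the conclusion of \citet{tiwari}, now obtained with fixed effects and
without any parametric distribution.

When $\cI\ne\R$ we can bound the ASF. Let $K(Z)$ be the closure of
$\bigcup_s(k_s+\cI)$, which is the set of index values that an individual with history
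$Z$ can experience. Define
\[
R_t^-=\sup\{r\in K(Z):r\le R_t(\bar q)\},\qquad
R_t^+=\inf\{r\in K(Z):r\ge R_t(\bar q)\},
\]
with $\sup\emptyset=-\infty$, $\inf\emptyset=\infty$, $H(-\infty|\cdot)=0$ and
$H(\infty|\cdot)=1$.

\begin{prop}\label{pr:bounds}
Let AS~\ref{as:cf}--\ref{as:z} and \eqref{eq:R} hold, with $\rank(\pi_{\ex})=d_x$ and
$\varphi\ne0$. Suppose that either (i) $\beta'd_j/\beta'd_l$ is irrational for two of
the vectors in \eqref{eq:R}, or (ii) $h$ is known to be affine and $\cE$ has an interior
point. Then the identified set for $G_t(\bar q)$ is an interval with endpoints
$\E\,H(R_t^-|\alpha,Z)$ and $\E\,H(R_t^+|\alpha,Z)$.
\end{prop}

\section{Identification of the Dynamic Binary Response Model}

Now replace (\ref{eq:y}) by
\begin{equation}\label{eq:dyn}
y_t=1\{\delta y_{t-1}+q_t'\varphi+\theta+\zeta_t>0\},\qquad t=1,\ldots,T,
\end{equation}
where $T\geq2$ and $y_0$ is observed. We also observe $(x_{T+1},z_{T+1})$, which obeys
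(\ref{eq:x}). The history $Z$ now includes $z_{T+1}$, while $\cD$ is still formed from
periods $1,\ldots,T$. A structure now includes $\delta$ and satisfies the following.

\begin{ass}\label{as:dyn}
$\theta+\zeta_t=h(\epsilon_t)+u_t$ with $h$ continuous. The vectors
$\epsilon_1,\ldots,\epsilon_{T+1}$ and $(y_0,Z,\alpha,u_1,\ldots,u_T)$ are mutually
independent. AS~\ref{as:stat} holds given $(y_0,\alpha,Z)$, AS~\ref{as:eps} holds for
$t\le T+1$, and AS~\ref{as:z} holds.
\end{ass}

The dependence of $y_0$ on the individual effects is unrestricted. In contrast to
\citet{hk}, the regressors may be contemporaneously endogenous, and they need not
repeat their values across periods. For $j\in\{0,1\}$ the ASF is
\[
G_t(j,\bar q)=\Pr(\delta j+\bar q'\varphi+\theta+\zeta_t>0).
\]
Let $\Gamma_\delta$ be the smallest closed subgroup of $\R$ that contains $\Gamma$ and
$\delta$.

\begin{theo}\label{th:dyn}
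In model (\ref{eq:dyn}), let AS~\ref{as:dyn} hold, with $\rank(\pi_{\ex})=d_x$,
$\varphi\neq0$ and $\cI=\R$. Then $(\varphi,\delta)$ is identified up to a common positive
scale, and $G_t$ is identified if and only if $\Gamma_\delta=\R$. If AS~\ref{as:tail} and
(\ref{eq:growth}) hold, then $G_t$ is identified among the structures that satisfy
AS~\ref{as:tail}, whatever $\Gamma_\delta$ is.
\end{theo}

State dependence can thus help identification. With one binary instrument, no other
covariate and an unrestricted $h$, the static ASF is never identified. The dynamic
ASF, and with it the average effect of the lagged outcome, is identified whenever
$\delta/(\pi_{\ex}\varphi_x)$ is irrational.

\section{Concluding Remarks}

In a triangular panel model with a binary outcome, the control function approach
needs neither a parametric first-stage distribution nor a random effects
restriction. A second observation of the endogenous regressors reveals how the
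response probability depends on the latent controls. The transitory control then
traces out the distribution of the remaining heterogeneity, and the instruments
only have to fix the units in which it is measured. Theorem~\ref{th:asf} says exactly
when they do so.

The results have three limits. First, we rely on serial independence of the
first-stage shocks, so we do not cover the serially correlated normal variant in the
appendix of \citet{tiwari}, nor his random coefficient extension. Secondly, the
necessity statements refer to the stated classes of structures, and further
restrictions on the $u_t$ could shrink the identified sets. Finally, we have studied
identification only. The arguments use deconvolution and, in
Theorems~\ref{th:tail} and~\ref{th:dyn}, the tails of the shocks. Estimation and its
attainable rates remain to be studied.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{pr:nest}]
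By (i), $\omega=\alpha-\hat\alpha=\hat\epsilon_t-\epsilon_t$ is independent of $(X,Z)$ and
is $\N(0,\Omega)$, where
$\Omega=(T\Sigma_{\epsilon\epsilon}^{-1}+\Lambda_{\alpha\alpha}^{-1})^{-1}$. Denote its
density by $f_\omega$. With $g=\varphi_\alpha-\varphi_\epsilon$ we have
$\eta_t=\nu_t+g'\omega$.

Fix $\tau\in\R$. By (ii), $\E(e^{i\tau\nu_t}|X,Z,\alpha)=C_\tau(\alpha,\upsilon_t)$ for a
bounded function $C_\tau$. Hence
\[
\E(e^{i\tau\eta_t}|X,Z)=\int C_\tau(\hat\alpha+\omega,\upsilon_t)\,
e^{i\tau g'\omega}f_\omega(\omega)\,d\omega .
\]
The right side is a function of $(\hat\alpha,\hat\epsilon_t)$, so by (iii) it equals
$\E e^{i\tau\eta_t}$ almost surely. Given $Z$, $\hat\alpha$ is an invertible affine function
of $\sum_s\upsilon_s$. As $T\ge2$, the pair $(\hat\alpha,\upsilon_t)$ has an everywhere
positive density. Put $c_\tau=e^{\tau^2g'\Omega g/2}\,\E e^{i\tau\eta_t}$. Then for almost
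every $v$,
\[
\int\big[C_\tau(a+\omega,v)-c_\tau\big]e^{i\tau g'\omega}f_\omega(\omega)\,d\omega=0
\]
for almost every $a$, and so for every $a$ by continuity.

Wiener's theorem states that the translates of an integrable function whose Fourier
transform has no zero span a dense subspace of $L^1$. It applies to
$e^{i\tau g'\omega}f_\omega(\omega)$, and gives $C_\tau=c_\tau$ almost everywhere. Thus
$\E(e^{i\tau\nu_t}|X,Z,\alpha)=c_\tau$ almost surely for every $\tau$. This proves
independence, and the other claims follow from the form of $c_\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:dec}]
Given $Z$, the mean of $x_t-x_s$ is $\pi(z_t-z_s)$. So $(\tilde\pi-\pi)d=0$ on $\cD$, and
$\tilde\pi=\pi$ by AS~\ref{as:z}. We may therefore treat $\upsilon_t=x_t-\pi z_t$ as
observed.

Fix $s\ne t$. Let $A$ and $\kappa_t$ be the characteristic functions of $\alpha$ and
$\epsilon_t$. The characteristic function of $(\upsilon_t,\upsilon_s)$ is
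\[
A(\xi+\chi)\kappa_t(\xi)\kappa_s(\chi)
=\tilde A(\xi+\chi)\tilde\kappa_t(\xi)\tilde\kappa_s(\chi).
\]
Taking $\chi=0$ shows that $\rho=A/\tilde A$ equals $\tilde\kappa_t/\kappa_t$ near the origin.
The shocks have mean zero, so $\rho$ is differentiable there, with $\rho(0)=1$ and
$\nabla\rho(0)=0$. For every $\xi$ and all small $\tau$,
\[
\tilde\kappa_t(\xi+\tau)\tilde\kappa_s(-\xi)=\rho(\tau)\kappa_t(\xi+\tau)\kappa_s(-\xi).
\]
Evaluate this identity and its gradient in $\tau$ at $\tau=0$. On any ball about the origin
where $\kappa_t$ and $\kappa_s$ have no zero, we find that $\tilde\kappa_t\neq0$ and
$\nabla\tilde\kappa_t/\tilde\kappa_t=\nabla\kappa_t/\kappa_t$. Hence $\tilde\kappa_t=\kappa_t$
on that ball.

In the first case of AS~\ref{as:eps} the ball is arbitrary. In the second case, equality
near the origin implies that each linear combination of the components of $\epsilon_t$ has
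the same moments in both structures. A distribution with an exponential moment is
determined by its moments, so again $\tilde\kappa_t=\kappa_t$ everywhere. The same holds for
$\kappa_s$. In both cases $\kappa_s\ne0$ on a dense set, because in the second case
$\kappa_s$ is real analytic.

Finally, $\epsilon_s$ is independent of $(y_t,\alpha,\epsilon_t,Z)$. For bounded measurable
$f$,
\begin{equation}\label{eq:dec}
\E\big[f(y_t,Z)e^{i\xi'\upsilon_t+i\chi'\upsilon_s}\big]
=\kappa_s(\chi)\,\E\big[f(y_t,Z)e^{i\xi'\epsilon_t+i(\xi+\chi)'\alpha}\big].
\end{equation}
The last expectation is identified where $\kappa_s(\chi)\neq0$, and so for all $(\xi,\chi)$
by continuity. These expectations determine the distribution of
$(y_t,\alpha,\epsilon_t,Z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:abel}]
By Lemma~\ref{lm:dec}, the two structures have the same distribution of
$(\alpha,\epsilon_t,Z)$, and the probabilities in (\ref{eq:red}) agree almost surely. Since
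$\epsilon_t$ is independent of $(\alpha,Z)$, Fubini's theorem and continuity in $e$ give, for
almost every $(\alpha,Z)$,
\begin{equation}\label{eq:same}
H(k_t+m(e)|\alpha,Z)=\tilde H(\tilde k_t+\tilde m(e)|\alpha,Z)
\quad\text{for all $e\in\cE$ and all $t$.}
\end{equation}
Both $H$ and $\tilde H$ are strictly increasing and do not depend on $t$. So for almost
every $Z$, all $s,t$ and all $e,e^*\in\cE$, the two numbers
\begin{equation}\label{eq:sign}
\beta'(z_t-z_s)+m(e)-m(e^*)\quad\text{and}\quad
\tilde\beta'(z_t-z_s)+\tilde m(e)-\tilde m(e^*)
\end{equation}
are both positive, both zero or both negative.

Taking $s=t$ shows that $\tilde m=\Psi\circ m$ with $\Psi$ strictly increasing. As $\Psi$ maps
the interval $\cI$ onto the interval $\tilde m(\cE)$, it is continuous. Now let $d=z_t-z_s$,
and choose $e,e^*$ with $m(e)=r$ and $m(e^*)=r+\beta'd$. The first number in
(\ref{eq:sign}) is zero, so the second is too. This is (\ref{eq:abel}) for all $d$ in a dense
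subset of $\cD$. At interior points it extends to all of $\cD$ by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:coef}]
\emph{Sufficiency.} For the basis in \eqref{eq:R}, put $b_j=\beta'd_j$ and
$\tilde b_j=\tilde\beta'd_j$. Since $\cD=-\cD$, we may take $b_j\ge0$. As $b_j<|\cI|$,
equation (\ref{eq:abel}) applies to $d_j$ at some $r$. It shows that $\tilde b_j=0$ if
$b_j=0$, and $\tilde b_j>0$ if $b_j>0$.

Suppose that $b_j,b_l>0$ with $j\ne l$. We use a rotation argument; the length $b_j+b_l$ is
familiar from the periodicity theorem of \citet{fw}. Choose $J=[r_0,r_0+b_j+b_l]$ in the
interior of $\cI$, and define
\begin{equation}\label{eq:rot}
r_{n+1}=\begin{cases}r_n+b_j&\text{if }r_n<r_0+b_l,\\
r_n-b_l&\text{otherwise.}\end{cases}
\end{equation}
The sequence stays in $J$. If $N_n$ of the first $n$ steps are upward, then by
(\ref{eq:abel}),
\[
N_nb_j-(n-N_n)b_l=r_n-r_0,\qquad
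N_n\tilde b_j-(n-N_n)\tilde b_l=\Psi(r_n)-\Psi(r_0).
\]
Both right sides are bounded. The first equation gives $N_n/n\to b_l/(b_j+b_l)$. The second
then gives $b_l\tilde b_j=b_j\tilde b_l$.

Hence $\tilde b_j=cb_j$ for all $j$ and a single $c>0$, so $\tilde\beta=c\beta$. The matrix
$B$ is identified, and it has full row rank when $\rank(\pi_{\ex})=d_x$. Therefore
$B'\tilde\varphi=cB'\varphi$ implies $\tilde\varphi=c\varphi$.

\emph{Necessity.} If $\rank(\pi_{\ex})<d_x$, there is $g=(g_w',g_x')'\neq0$ with $B'g=0$. Then
$q_t'g=g_x'(\alpha+\epsilon_t)$. For any $\lambda\in\R$, replace $\varphi$, $h(e)$ and $u_t$ by
\[
\varphi+\lambda g,\qquad h(e)-\lambda g_x'e,\qquad u_t-\lambda g_x'\alpha .
\]
This preserves $y^*_t$ and AS~\ref{as:cf}--\ref{as:z}. The line $\{\varphi+\lambda g\}$ does not
consist of positive multiples of $\varphi$.
\end{proof}

The remaining proofs use the following way of constructing equivalent structures.

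\begin{lem}\label{lm:relabel}
Let $\Psi$ be continuous on $\cI$. Let $L(\cdot,Z)$ be an increasing homeomorphism of $\R$,
measurable in $Z$. Suppose that, almost surely, $L(k_t+r,Z)=k_t+\Psi(r)$ for all $r\in\cI$ and
all $t$. Then replacing $m$ by $\Psi\circ m$ and each $W_t$ by $L(W_t,Z)$, while keeping
$\varphi$, $\pi$, $Z$, $\alpha$ and the $\epsilon_t$, gives an equivalent structure.
\end{lem}

\begin{proof}
Set $\tilde h(e)=\Psi(m(e))-\varphi_x'e$ and
$\tilde u_t=-L(W_t,Z)-\beta'z_1-\varphi_x'\alpha$. Given $(\alpha,Z)$, the variable
$\tilde u_t$ is the image of $u_t$ under an increasing homeomorphism that does not depend on
$t$. So AS~\ref{as:cf}--\ref{as:z} continue to hold. Applying $L(\cdot,Z)$ to both sides of
$k_t+m(\epsilon_t)>W_t$ shows that every $y_t$ is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:asf}]
We have $\beta\neq0$, so $\Gamma\neq\{0\}$ by AS~\ref{as:z}. Every $p\in\cP$ is therefore
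bounded, and $r\mapsto r+p(r)$ is a homeomorphism of $\R$.

(a) Take an equivalent structure. Condition \eqref{eq:R} holds because $\cI=\R$. By
Theorem~\ref{th:coef} we can rescale the structure, without changing its ASF, so that
$\tilde\varphi=\varphi$. Let $p(r)=\Psi(r)-r$. By (\ref{eq:abel}), every $\beta'd$ with
$d\in\cD$ is a period of $p$. The periods of a continuous function form a closed group, so
$p\in\cP$.

Equation (\ref{eq:same}) for $t=1$ reads $H(r|\alpha,Z)=\tilde H(\Psi(r)|\alpha,Z)$ for all
$r$. Together with Lemma~\ref{lm:dec} and AS~\ref{as:cf}, this shows that
$(Z,\alpha,\epsilon_t,\tilde W_t)$ in the second structure is distributed as
$(Z,\alpha,\epsilon_t,\Psi(W_t))$ in the first. Since
$\theta+\zeta_t=k_t+m(\epsilon_t)-W_t-q_t'\varphi$, we obtain $\tilde G_t=G_t^p$.

Conversely, let $p\in\cP$. As $k_t\in\Gamma$ almost surely, Lemma~\ref{lm:relabel} applies with
$L(r,Z)=\Psi(r)=r+p(r)$. The resulting structure has ASF $G_t^p$.

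If $\Gamma=b\mathbb Z$ and $r\le r^*<r+b$, then both $r^*-r$ and $\Psi(r^*)-\Psi(r)$ lie in
$[0,b)$. So $|p(r^*)-p(r)|<b$. By periodicity this holds for all $r$ and $r^*$, which gives
(\ref{eq:width}).

(b) If $\cI=\Gamma=\R$, then $\cP$ contains only constants, and $G_t$ is identified by (a).

Suppose next that $\cI=\R$ and $\Gamma=b\mathbb Z$. Let $p$ be smooth, nonconstant and
$b$-periodic. Then $\lambda p\in\cP$ for all small $|\lambda|$. Put $U=\theta+\zeta_t$ and
$V=p(m(\epsilon_t))-p(W_t)$. The variable $V$ is bounded. Also $\E V^2>0$, because
$p(m(\epsilon_t))$ is nondegenerate and independent of $W_t$.

Assume that $G_t^{\lambda p}=G_t$ for all $\lambda$ in a neighbourhood of zero. Since
$\bar q'\varphi$ ranges over $\R$, the variable $U+\lambda V$ then has the distribution of $U$
for these $\lambda$. Differentiating $\E e^{i\tau(U+\lambda V)}$ twice in $\lambda$ at zero gives
\[
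\E[V^2e^{i\tau U}]=0\quad\text{for all }\tau\ne0.
\]
Letting $\tau\to0$ yields $\E V^2=0$, a contradiction. So there are arbitrarily small
$|\lambda|$ with $G_t^{\lambda p}\neq G_t$.

Suppose finally that $\cI\neq\R$. Say $\cI$ is bounded above; the other case is symmetric. Let
$r^*(Z)=\max_s k_s+\sup\cI$. Apply Lemma~\ref{lm:relabel} with $\Psi(r)=r$ and
$L(r,Z)=r+\max\{r-r^*(Z),0\}$. Then $\tilde H=H$ on $(-\infty,r^*(Z)]$ and $\tilde H<H$ above
$r^*(Z)$. When $\bar q'\varphi$ is large, $R_t(\bar q)>r^*(Z)$ with positive probability. For
such $\bar q$, (\ref{eq:asf}) gives $\tilde G_t(\bar q)<G_t(\bar q)$.

The APE function is identified whenever $G_t$ is. For the converse we may take
$\Delta'\varphi>0$. The structures constructed above all have the true $\varphi$, so each of
their ASFs satisfies
\[
G_t(\bar q)=\sum_{n\geq1}\big[G_t(\bar q-n\Delta+\Delta)-G_t(\bar q-n\Delta)\big].
\]
Different ASFs therefore have different APE functions.
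\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tail}]
The argument is of the Bohr--Mollerup type used for convex solutions of functional equations
\citep[see][]{kuczma}. By Theorem~\ref{th:asf} we may assume $\Gamma=b\mathbb Z$. Take an
equivalent structure that satisfies AS~\ref{as:tail}, scaled so that $\tilde\varphi=\varphi$. By
the proof of Theorem~\ref{th:asf}(a), $\tilde m=\Psi\circ m$ and $\tilde G_t=G_t^p$, where
$\Psi(r)=r+p(r)$ and $p\in\cP$. Adding a constant to $p$ changes neither $G_t^p$ nor the
curvature of $\tilde m$. So assume $\Psi(0)=0$, which gives $\Psi(nb)=nb$ for all integers $n$. We
show that $\Psi$ is the identity.

Let $f(\ell)=m(e_0+\ell e_*)$ along the half-line in (\ref{eq:growth}), and let
$\tilde f=\Psi\circ f$. Each of $f$ and $\tilde f$ is eventually convex or eventually concave.
Being unbounded, $f$ is eventually strictly monotone and tends to $\infty$ or $-\infty$. We may
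assume that $f\to\infty$; otherwise replace $f$, $\tilde f$ and $\Psi(r)$ by $-f$, $-\tilde f$ and
$-\Psi(-r)$. For large $n$, define $\ell_n$ by $f(\ell_n)=nb$, and put
$a_n=\ell_{n+1}-\ell_n>0$. Then $\tilde f(\ell_n)=nb$ as well. The chord slopes $b/a_n$ are
eventually monotone, and hence so is $a_n$.

We claim that $a_n/a_{n-1}\to1$ along a subsequence. If not, there are two cases.
\begin{itemize}
\item If $a_n$ is eventually nonincreasing, then $\limsup a_n/a_{n-1}<1$. So $\ell_n$ is bounded,
which contradicts $f(\ell_n)\to\infty$.
\item If $a_n$ is eventually nondecreasing, then $\liminf a_n/a_{n-1}>1$. So $\ell_n$ grows at
least geometrically. Since $f\le(n+1)b$ on $[\ell_n,\ell_{n+1}]$, we get $f(\ell)=O(\log\ell)$,
which contradicts (\ref{eq:growth}).
\end{itemize}

Now fix $r\in(0,b)$. For large $n$, choose $\ell\in(\ell_n,\ell_{n+1})$ with $f(\ell)=nb+r$. Then
$\tilde f(\ell)=nb+\Psi(r)$. For a convex or concave function, the chord slope over
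$[\ell_n,\ell]$ lies between those over $[\ell_{n-1},\ell_n]$ and $[\ell_n,\ell_{n+1}]$. Applied to
$f$ and $\tilde f$, this shows that
\[
\frac{r}{\ell-\ell_n}\quad\text{and}\quad\frac{\Psi(r)}{\ell-\ell_n}
\]
both lie between $b/a_{n-1}$ and $b/a_n$. Thus $\Psi(r)/r$ lies between $a_n/a_{n-1}$ and its
reciprocal. The claim gives $\Psi(r)=r$. Hence $p=0$ and $\tilde G_t=G_t$.

For the last statement, let $\cE=\R$, $\Gamma=b\mathbb Z$ and
$m(e)=\mathrm{sgn}(e)\log(1+|e|)$. Let $\Psi(r)=r+\lambda p(r)$ with $p$ smooth, nonconstant and
$b$-periodic. For $e\ne0$, with primes denoting derivatives,
\[
(\Psi\circ m)''(e)=\frac{\Psi''(m(e))-\mathrm{sgn}(e)\Psi'(m(e))}{(1+|e|)^2}.
\]
For all small $|\lambda|$ this has the sign of $-e$, so the corresponding equivalent structures
satisfy AS~\ref{as:tail}. By the proof of Theorem~\ref{th:asf}(b), some of them have an ASF other
than $G_t$.
\end{proof}

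\begin{proof}[Proof of Proposition~\ref{pr:bounds}]
Take an equivalent structure, scaled by Theorem~\ref{th:coef} so that $\tilde\varphi=\varphi$. We
first show that $p(r)=\Psi(r)-r$ is constant on $\cI$.

In case (i), $p$ is constant along the sequence (\ref{eq:rot}). This sequence is an orbit of the
rotation by $b_j$ of a circle of length $b_j+b_l$. The rotation is irrational, so the orbit is
dense, and $p$ is constant on $J$. Any interior point of $\cI$ can be moved into $J$ by steps of
length $b_j$ without leaving the interior. So $p$ is constant on the interior, and on $\cI$ by
continuity.

In case (ii), $m$ and $\tilde m$ are affine, and $m$ is nonconstant by \eqref{eq:R}. On an open
ball, $\tilde m$ is constant on the level sets of $m$. So their gradients are proportional, and
$\Psi$ is affine. Applying (\ref{eq:abel}) to a basis vector with $\beta'd_j\neq0$ shows that its
slope is one.

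Subtracting the constant $p$ from $\tilde m$ and $\tilde W_t$, we may take $\tilde m=m$. By
(\ref{eq:same}) and continuity, $\tilde H=H$ on $K(Z)$. Monotonicity gives
\[
H(R_t^-|\alpha,Z)\le\tilde H(R_t(\bar q)|\alpha,Z)\le H(R_t^+|\alpha,Z),
\]
and the bounds follow from (\ref{eq:asf}).

For sharpness, note that the complement of $K(Z)$ is a finite union of open intervals. For
$\lambda>0$, let $M_\lambda(\cdot,Z)$ be the identity on $K(Z)$, and on these intervals set
\[
M_\lambda(r,Z)=\begin{cases}
a+(a^*-a)\big(\frac{r-a}{a^*-a}\big)^{1/\lambda}&\text{on a bounded interval }(a,a^*),\\
a+\lambda(r-a)&\text{on }(a,\infty),\\
a^*-(a^*-r)/\lambda&\text{on }(-\infty,a^*).
\end{cases}
\]
Apply Lemma~\ref{lm:relabel} with $\Psi(r)=r$ and $L=M_\lambda^{-1}$. This gives an equivalent
structure with the same $h$ and with ASF $\E\,H(M_\lambda(R_t(\bar q),Z)|\alpha,Z)$. By dominated
convergence this is continuous in $\lambda$. It tends to the lower bound as $\lambda\to0$ and to
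the upper bound as $\lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dyn}]
As in Lemma~\ref{lm:dec}, $\pi$ and $\kappa_1,\ldots,\kappa_{T+1}$ are identified. In
(\ref{eq:dec}), take $s=T+1$, let $f$ depend on $(y_0,\ldots,y_T,Z)$, and replace
$\xi'\upsilon_t$ by $\sum_{t\le T}\xi_t'\upsilon_t$. The same argument then identifies the
distribution of $(y_0,\ldots,y_T,\epsilon_1,\ldots,\epsilon_T,\alpha,Z)$.

Write $S=(y_0,\alpha,Z)$, and let $H(\cdot|S)$ be the conditional distribution function of $W_t$.
The model is
\[
y_t=1\{\delta y_{t-1}+k_t+m(\epsilon_t)>W_t\}.
\]
Let $P_t(e_1,\ldots,e_T,S)$ be the probability, given $S$, that this recursion yields $y_t=1$ when
the shocks are set to $e_1,\ldots,e_T$. By AS~\ref{as:dyn}, $P_t$ is a version of
$\Pr(y_t=1|\epsilon_1,\ldots,\epsilon_T,S)$. It is continuous in $(e_1,\ldots,e_T)$, because $m$ is
continuous and no $W_s$ has an atom given $S$. So for almost every $S$ we have $\tilde P_t=P_t$ on
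all of $\cE^T$.

For $t\ge2$ and $j\in\{0,1\}$, the outcome $y_t$ equals $1\{\delta j+k_t+m(e_t)>W_t\}$ unless
$y_{t-1}\ne j$. Therefore
\[
\big|P_t-H(\delta j+k_t+m(e_t)|S)\big|\le|j-P_{t-1}|,
\]
and the same inequality holds in the equivalent structure. Moreover,
\[
H(k_{t-1}+m(e_{t-1})-|\delta|\;|\,S)\le P_{t-1}\le H(k_{t-1}+m(e_{t-1})+|\delta|\;|\,S).
\]
As $\cI=\R$, we can bring $P_{t-1}$ arbitrarily close to $j$ by varying $e_{t-1}$ with $e_t$ fixed.
Hence
\begin{equation}\label{eq:samedyn}
H(\delta j+k_t+m(e)|S)=\tilde H(\tilde\delta j+\tilde k_t+\tilde m(e)|S)
\quad\text{for all }e\in\cE.
\end{equation}
This holds for all $(t,j)$ with $t\ge2$. It also holds for $(t,j)=(1,y_0)$, since
$\tilde P_1=P_1$.

We now argue as in Lemma~\ref{lm:abel}. Equation (\ref{eq:samedyn}) gives $\tilde m=\Psi\circ m$,
with $\Psi$ continuous and strictly increasing. Comparing $(t,y_0)$ with $(s,y_0)$ gives
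(\ref{eq:abel}). Comparing $(2,1)$ with $(2,0)$ gives $\Psi(r+\delta)=\Psi(r)+\tilde\delta$. So
(\ref{eq:abel}) holds for the vector $(\beta',\delta)'$ and the set
$(\cD\times\{0\})\cup\{(0,\pm1)\}$, which spans $\R^{d_z+1}$. The sufficiency proof of
Theorem~\ref{th:coef} then gives $(\tilde\varphi,\tilde\delta)=c(\varphi,\delta)$ with $c>0$.

Rescale so that $c=1$, and define $\cP$ with $\Gamma_\delta$ in place of $\Gamma$. Then
$p(r)=\Psi(r)-r$ belongs to $\cP$. Since $\delta y_0\in\Gamma_\delta$, equation
(\ref{eq:samedyn}) at $(1,y_0)$ gives $H(r|S)=\tilde H(\Psi(r)|S)$ for all $r$. As in
Theorem~\ref{th:asf}(a), it follows that
\begin{equation}\label{eq:dynset}
\tilde G_t(j,\bar q)
=\Pr\big(\delta j+\bar q'\varphi+\theta+\zeta_t+p(m(\epsilon_t))-p(W_t)>0\big).
\end{equation}
Conversely, for any $p\in\cP$, replace $m$ by $\Psi\circ m$ and each $W_t$ by $\Psi(W_t)$. This
preserves AS~\ref{as:dyn}. Because $\delta y_{t-1}+k_t\in\Gamma_\delta$, induction on $t$ shows that
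all outcomes are unchanged. The identified set is therefore given by (\ref{eq:dynset}) as $p$ ranges
over $\cP$.

If $\Gamma_\delta=\R$, every $p$ is constant and the set is a point. If
$\Gamma_\delta=b\mathbb Z$, the argument with $U+\lambda V$ in the proof of
Theorem~\ref{th:asf}(b) shows that it is not. Finally, the proof that $p$ is constant in
Theorem~\ref{th:tail} uses only AS~\ref{as:tail}, (\ref{eq:growth}), the relation
$\tilde m=\Psi\circ m$ and the periodicity of $p$. It therefore applies here as well.
\end{proof}

\end{document}
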